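# THE EXACT SMOOTHNESS BEHIND ORDER 3/2 LANGEVIN MONTE CARLO, WITH AND WITHOUT RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized Taylor and Runge–Kutta versions of Langevin Monte Carlo (LMC) were recently shown to have strong order 3/2 when the potential $U$ has a Lipschitz gradient and a Lipschitz Hessian. This paper determines how much smoothness is really needed and what the randomization contributes. For every gradient Lipschitz potential, with the dynamics started from its target $\pi$, these schemes have order 3/2 if and only if $\nabla^3U\in L^2(\pi)$. If this condition fails, no method that observes $O(1/h)$ non-adaptive linear functionals of the Brownian path reaches order 3/2, even with complete knowledge of $U$. Every order between 1 and 3/2 is characterized in the same way by a Besov condition on the Hessian. The underlying upper and lower bounds are non-asymptotic, explicit in the dimension, and need no convexity. A deterministic two-gradient scheme attains each order on exactly the same potentials. For $C^2$ potentials we also compute the limiting mean-square errors at order 3/2. Those of the randomized schemes are always at least ten times that of the deterministic one.

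## 1 INTRODUCTION

A standard way to sample from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ is to discretize, with stepsize $h$, the overdamped Langevin dynamics

$$\mathrm dX(t)=-\nabla U(X(t))\,\mathrm dt+\sqrt2\,\mathrm dW(t),\qquad X(0)=X_0.\tag{1}$$

Many guarantees for the resulting LMC algorithms rest on a bound for the strong error, that is, the mean-square distance to the exact path over a finite time.

Schemes of strong order 3/2 were first analyzed as samplers under Lipschitz-type conditions on the derivatives of $U$ up to the third. Sabanis & Zhang (2019) treated a Taylor scheme. Li et al. (2019) and Yang & Wang (2026) obtained the bound $O(d^{3/2}h^{3/2})$ for Runge–Kutta schemes, the latter with only two gradients per step (RKLMC-2G).

Anonymous (2027) then added a Hessian correction to the randomized midpoint rule of Shen & Lee (2019). The resulting Taylor scheme (RT-LMC) and its Hessian-free variant (RRK-LMC) have error $O(dh^{3/2})$ under gradient Lipschitz and Hessian Lipschitz conditions alone. That work calls these conditions minimal, but it contains no necessity result. This suggests a first question.

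**(Q1).** *For exactly which potentials do RT-LMC and RRK-LMC have strong order 3/2, and could another method reach this order on a larger class?*

The saving of one derivative was attributed there to randomization, which leads to a second question.

**(Q2).** *On a given potential, does randomization improve either the order or the leading constant of the strong error?*

The nearest earlier results are of three kinds.

- Ellinger et al. (2025) prove lower bounds of order below 1 for scalar equations with specially built Weierstrass drifts, for methods that use values and time integrals of $W$. Cao et al. (2021) prove a worst-case bound for underdamped dynamics. Such bounds exhibit hard examples, whereas (Q1) requires a bound for each individual potential. In a different problem, the discretization of stochastic integrals, Geiss & Hujo (2007) characterize rates by Besov smoothness.
- Fukasawa et al. (2026) find the limiting error distribution of another order 3/2 scheme, local linearization.
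- Chen et al. (2026) show that deterministic midpoint rules can outperform randomized ones in Wasserstein distance. For strongly convex, gradient Lipschitz potentials, they prove that Heun's method has $\mathcal W_2$-bias $O(\sqrt d\,h^{3/2})$ with no third derivative. Their result concerns laws. Ours shows that for paths the third derivative cannot be dispensed with.

**Contributions.** We answer (Q1) and (Q2) for the stationary dynamics.

- RT-LMC, RRK-LMC and RKLMC-2G have order 3/2 exactly when $\nabla^3U\in L^2(\pi)$. Their error is then $O\big((\|\nabla^3U\|_{L^2(\pi)}+\sqrt d)h^{3/2}\big)$ for $h\le 1/d$.
- We prove a lower bound that holds for every gradient Lipschitz potential and every method based on non-adaptive linear functionals of $W$. It shows that the three schemes attain each order in $(1,3/2]$ whenever any such method does. To our knowledge, this is the first inverse theorem for higher-order Langevin schemes.
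- We compute the limiting mean-square errors of the three schemes. Randomization increases the limit by a factor of at least ten.

Section 2 defines the methods and explains the ideas. Section 3 states the results, and Section 4 gives examples. The longer proofs are in the appendices.

## 2 RANDOMIZED, DETERMINISTIC AND GENERAL GAUSSIAN METHODS

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices and tensors, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random variable, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$. The semigroup of (1) is $P_t$, and $\mathcal L$ is its generator in $L^2(\pi)$. We put

$$f=-\nabla U,\qquad H=\nabla f=-\nabla^2U.$$

The drift $f$ will be $L$-Lipschitz. Thus $H$ exists almost everywhere, and we set $H=0$ elsewhere.

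Fix $T>0$ and let $h=T/N\le1\wedge\frac1{4L}$. Write $t_n=nh$, $X_n=X(t_n)$ and $\Delta W_n=W(t_{n+1})-W(t_n)$. **The positive constants $c,C$ depend only on $L$ and $T$.**

### 2.2 The methods

All three schemes start from $Y_0=X_0$ and have the form

$$\begin{cases}\bar Y_n=Y_n+\tau_nhf(Y_n)+\sqrt2\,\bar W_n,\\ Y_{n+1}=Y_n+(1-\beta)hf(Y_n)+\beta hf(\bar Y_n)+\sqrt2\,G_n+\sqrt2\,\Delta W_n.\end{cases}\tag{2}$$

**• RT-LMC and RRK-LMC** (Anonymous, 2027). Here $\beta=1$, and the $\tau_n$ are i.i.d. uniform on $[0,1]$ and independent of $(X_0,W)$. Set

$$\bar W_n=W(t_n+\tau_nh)-W(t_n),\qquad J_n=\int_{t_n}^{t_{n+1}}\big[W(s)-W(t_n+\tau_nh)\big]\mathrm ds.$$

RT-LMC takes $G_n=H(Y_n)J_n$, and RRK-LMC takes $G_n=f(Y_n+J_n)-f(Y_n)$.

**• RKLMC-2G** (Yang & Wang, 2026; see also the scheme SRA1 of Rößler, 2010). Here

$$\beta=\tfrac23,\qquad\tau_n=\tfrac34,\qquad G_n=0,\qquad\bar W_n=\frac3{2h}\int_{t_n}^{t_{n+1}}\big[W(s)-W(t_n)\big]\mathrm ds.$$

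We compare these schemes with a much larger class.

**Definition 2.1.** A *Gaussian method with $k\in\mathbb N$ inputs per step* draws a seed $\vartheta$ independent of $(X_0,W)$ and uses it to choose $\phi_1,\dots,\phi_{kN}\in L^2[0,T]$. Its outputs $Y_0,\dots,Y_N$ are arbitrary measurable functions of $\vartheta$, $X_0$ and the vectors $\int_0^T\phi_i\,\mathrm dW\in\mathbb R^d$. Its error is

$$\operatorname{err}(h)=\max_{0\le n\le N}\|X_n-Y_n\|.$$

A family of such methods, one for each $N$ and with $k$ fixed, has *order $\gamma$* if $\operatorname{err}(h)=O(h^\gamma)$.

The randomized schemes have $k=3$, and RKLMC-2G has $k=2$. A general Gaussian method may depend on $U$ in any way, use unlimited computation, and observe global functionals such as Fourier coefficients of $W$. It may not choose the $\phi_i$ in response to $X_0$ or $W$.

### 2.3 Idea of the analysis

In (2), the stage $\bar Y_n$ is an Euler step of length $\tau_nh$, and the terms linear in the noise cancel from the quadrature error. What remains is controlled by the oscillation of $H$ along the exact path. The randomized schemes pose an extra difficulty, since they evaluate a rough Hessian, or a very short difference quotient, off that path. We handle it with the noise of the preceding step.

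For the lower bound, we isolate one Brownian coefficient on each of $4kN$ short intervals. After subtracting an observable quantity, $X(T)$ is nearly a sum of conditionally independent functions of these coefficients. Its quadratic part is block diagonal, and each block contains a smoothed $\nabla^3U$. Observations of rank $kN$ must miss a fixed fraction of it.

## 3 MAIN RESULTS

**Assumption 3.1** (Gradient Lipschitz condition). The potential satisfies $U\in C^1(\mathbb R^d)$ and $\int e^{-U}<\infty$, and $\nabla U$ is $L$-Lipschitz.

For $X_0\sim\pi$ and $t>0$, define

$$\omega(t)=\|H(X(t))-H(X_0)\|,\qquad\Lambda(t)=\|\nabla P_tH\|_\pi,\qquad S=\|\nabla^3U\|_\pi.$$

Here $S=\infty$ unless the distributional third derivative is a function in $L^2(\pi)$. Let $\mu$ be the sum of the spectral measures of the entries of $H$ with respect to $-\mathcal L$. Then

$$\omega(t)^2=2\int(1-e^{-t\lambda})\,\mathrm d\mu,\qquad\Lambda(t)^2=\int\lambda e^{-2t\lambda}\,\mathrm d\mu,\qquad S^2=\int\lambda\,\mathrm d\mu.$$

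Hence $\omega(t)\downarrow0$, $\Lambda(t)\uparrow S$ and $\omega(t)^2/(2t)\uparrow S^2$ as $t\downarrow0$. Moreover, $\omega\le2L\sqrt d$ and

$$\omega(t)^2=4\int_0^{t/2}\Lambda(r)^2\,\mathrm dr.\tag{3}$$

The next two propositions are proved in Appendices A and B.

**Proposition 3.2** (Upper error bounds). *Let Assumption 3.1 hold and $X_0\sim\pi$. Then RKLMC-2G satisfies*

$$\operatorname{err}(h)\le C\big(h\,\omega(h)+\sqrt d\,h^{3/2}\big)\le C\big(S+\sqrt d\big)h^{3/2}.\tag{4}$$

*RT-LMC and RRK-LMC satisfy (4) when $h\le1/d$, and $\operatorname{err}(h)\le C\sqrt d\,h$ without this restriction.*

If the Hessian is $L_2$-Lipschitz in operator norm, then $S\le L_2d$. Also $\sqrt d\,h\le dh^{3/2}$ for $h\ge1/d$. For a stationary start we therefore recover the bound $O(dh^{3/2})$ of Anonymous (2027), and we find that the deterministic scheme satisfies it too.

**Proposition 3.3** (Lower error bound for every potential). *Let Assumption 3.1 hold and $X_0\sim\pi$. Every Gaussian method with $k$ inputs per step satisfies*

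$$\operatorname{err}(h)\ge h^{3/2}\Big(c\,k^{-3/2}\Lambda(h)-C\omega(h)-C\sqrt{dh}\Big).\tag{5}$$

Together, they answer (Q1).

**Theorem 3.4** (Exact smoothness for each order). *Let Assumption 3.1 hold, $X_0\sim\pi$ and $1<\gamma\le3/2$. The following are equivalent.*

1. *$\omega(t)=O(t^{\gamma-1})$ as $t\to0$.*
2. *RT-LMC has order $\gamma$.*
3. *RRK-LMC has order $\gamma$.*
4. *RKLMC-2G has order $\gamma$.*
5. *Some family of Gaussian methods has order $\gamma$.*

*For $\gamma=3/2$, these statements hold if and only if $\nabla^3U\in L^2(\pi)$. Furthermore, every family with $k$ inputs per step satisfies*

$$\liminf_{h\to0}h^{-3/2}\operatorname{err}(h)\ge c\,k^{-3/2}\,\|\nabla^3U\|_\pi.\tag{6}$$

*In particular, the error can be $o(h^{3/2})$ only if $U$ is quadratic.*

*Proof.* By (4), statement 1 implies 2, 3 and 4, and each of these implies 5. If 5 holds, (5) gives $\Lambda(h)=O(h^{\gamma-3/2})$ along $h=T/N$. Since $\Lambda$ is monotone, this extends to all small arguments. Then (3) gives statement 1, because $2\gamma-3>-1$. The case $\gamma=3/2$ follows from $\omega(t)^2/(2t)\uparrow S^2$. Letting $h\to0$ in (5) gives (6). □

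For $\gamma<3/2$, statement 1 is the semigroup definition of the Besov condition $\nabla^2U\in B^{2\gamma-2}_{2,\infty}(\pi)$.

If the law of $X_0$ is at most $K\pi$, the upper bounds persist with a factor $\sqrt K$. A third derivative is needed from every start, as we show in Appendix B.

**Proposition 3.5** (Arbitrary initial law). *Let Assumption 3.1 hold and let $X_0$ have any law. If some family of Gaussian methods has order 3/2, then $\nabla^3U\in L^2_{\rm loc}(\mathbb R^d)$.*

Theorem 3.4 shows that randomization does not improve the order. To compare constants, let $\Phi$ solve $\dot\Phi(t)=H(X(t))\Phi(t)$ with $\Phi(0)=I$, and regard $\nabla H$ as a $d\times d^2$ matrix. Define

$$I_1=\int_0^T\mathbb E\big|\Phi(T)\Phi(t)^{-1}\nabla H(X(t))\big|^2\mathrm dt,\qquad I_2=\int_0^T\mathbb E\big|\Phi(T)\Phi(t)^{-1}\mathcal Lf(X(t))\big|^2\mathrm dt.$$

**Theorem 3.6** (The cost of randomization). *Let Assumption 3.1 hold, with $U\in C^2$, $S<\infty$ and $X_0\sim\pi$. Then $f$ lies in the domain of $\mathcal L$, and*

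$$\lim_{h\to0}h^{-3}\,\mathbb E|X(T)-Y_N|^2=\begin{cases}\frac13I_1+\frac1{12}I_2&\text{for RT-LMC and RRK-LMC},\\[2pt] \frac1{30}I_1&\text{for RKLMC-2G}.\end{cases}$$

The first limit is at least ten times the second, which completes the answer to (Q2). Note that $cS^2\le I_1\le CS^2$, in agreement with (6). The proof is in Appendix C.

All these results concern the finite-time strong error. They give no lower bound on the Wasserstein bias, and we claim no new mixing time. We do not prove that $S<\infty$ is sufficient from an arbitrary start.

## 4 EXAMPLES

**Huber penalty.** Let $U(x)=\sum_i(x_i^2/2+\ell(x_i))$ with $\ell''=\mathbf 1_{[-1,1]}$. Then $\omega(t)^2=d\,p(t)$, where $p(t)$ is the probability that exactly one of $X^1(0)$ and $X^1(t)$ lies in $[-1,1]$. The stationary density is continuous and positive, and $X^1(t)-X^1(0)=\sqrt2W^1(t)+O(t)$. So $p(t)/\sqrt t$ has a positive finite limit. By (3) and the monotone density theorem, $\Lambda(t)^2\asymp d\,t^{-1/2}$. For small $h$, all three schemes therefore have error $\asymp\sqrt d\,h^{5/4}$, and no Gaussian method improves this rate.

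**A discontinuous Hessian with full order.** Let $U(x)=|x|^2/2+(\sum_ix_i^4)^{1/2}$ and $d\ge2$. The Hessian is bounded and discontinuous at the origin. The third derivative is nonzero and homogeneous of degree $-1$, so $S<\infty$ exactly when $d\ge3$. All three schemes have order 3/2 for $d\ge3$. For $d=2$, no Gaussian method has this order, from any start.

**Regression potentials.** Let $U(x)=|x|^2/2+\sum_i\ell_i(a_i\cdot x)$, where $\sum_ia_ia_i^\top\preceq I$, $0\le\ell_i''\le1$ and $|\ell_i'''|\le1$. Then

$$|\nabla^3U|^2\le\sum_{i,j}|a_i\cdot a_j|^3\le\Big|\sum_ia_ia_i^\top\Big|^2\le d,$$

and (4) becomes $C\sqrt d\,h^{3/2}$.

## REFERENCES

R. Altmeyer and J. Chorowski. Estimation error for occupation time functionals of stationary Markov processes. *Stochastic Processes and their Applications*, 128, 2018.

Anonymous. Accelerating Langevin Monte Carlo via randomization. Submitted to ICLR, 2027.

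D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Y. Cao, J. Lu, and L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. *Communications in Mathematical Sciences*, 19, 2021.

F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.

S. Ellinger, T. Müller-Gronbach, and L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with a drift coefficient of Hölder or Sobolev regularity using a Weierstraß scale. arXiv:2504.20728, 2025.

M. Fukasawa, M. Hirokane, and K. Kardaras. Error distribution of the local linearization method for stochastic differential equations with additive Brownian noise. arXiv:2608.16256, 2026.

S. Geiss and M. Hujo. Interpolation and approximation in $L_2(\gamma)$. *Journal of Approximation Theory*, 144, 2007.

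S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104, 1986.

X. Li, Y. Wu, L. Mackey, and M. A. Erdogdu. Stochastic Runge–Kutta accelerates Langevin Monte Carlo and beyond. *NeurIPS*, 2019.

T. Müller-Gronbach and L. Yaroslavtseva. Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. arXiv:2010.00915, 2020.

A. Rößler. Runge–Kutta methods for the strong approximation of solutions of stochastic differential equations. *SIAM Journal on Numerical Analysis*, 48, 2010.

S. Sabanis and Y. Zhang. Higher order Langevin Monte Carlo algorithm. *Electronic Journal of Statistics*, 13, 2019.

R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.

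B. Yang and X. Wang. Accelerating Langevin Monte Carlo via efficient stochastic Runge–Kutta methods beyond log-concavity. arXiv:2605.07939, 2026.

## A PROOF OF THE UPPER ERROR BOUNDS

We use the following standard facts about (1); see Bakry et al. (2014) for the semigroup theory. The semigroup is symmetric in $L^2(\pi)$. Its Dirichlet form is $\|\nabla g\|_\pi^2$ on $W^{1,2}(\pi)$, in which $C_c^\infty$ is dense. Its transition density is jointly continuous and positive for $t>0$. Integration by parts and Gronwall's inequality give, for $0<t\le1$,

$$\|f\|_\pi^2\le Ld,\qquad|X(t)-X_0|\le C\Big(t|f(X_0)|+\sup_{r\le t}|W(r)|\Big).\tag{7}$$

The flow of (1) minus the identity is $(e^{Lt}-1)$-Lipschitz in the initial point. Hence, for Lipschitz $g$,

$$|\nabla P_tg-P_t\nabla g|\le Ct\,P_t|\nabla g|.\tag{8}$$

For bounded Borel $g$, the reverse Poincaré inequality states that

$$|\nabla P_tg|^2\le Ct^{-1}P_t|g|^2.\tag{9}$$

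In either case $g(X(t))=P_tg(X_0)+\sqrt2\int_0^t\nabla P_{t-r}g(X(r))\,\mathrm dW(r)$. So for bounded deterministic $\varphi$,

$$\mathbb E_x\Big[g(X(t))\otimes\int_0^t\varphi\,\mathrm dW\Big]=\sqrt2\int_0^t\varphi(r)\,P_r\nabla P_{t-r}g(x)\,\mathrm dr.\tag{10}$$

For the rest of this appendix, $X_0\sim\pi$. Let $\mathcal F_n$ be generated by $X_0$, $W|_{[0,t_n]}$ and $\tau_0,\dots,\tau_{n-1}$. Put

$$e_n=X_n-Y_n,\qquad\varepsilon=\sqrt h\,\omega(h)+\sqrt d\,h.$$

**Lemma A.1** (Taylor remainder). *For $s\le h$, the variable $R(s)=f(X(s))-f(X_0)-\sqrt2H(X_0)W(s)$ satisfies $\|R(s)\|\le C\varepsilon$. Consequently, $\|P_sf-f\|_\pi\le C\varepsilon$.*

*Proof.* We expand the square. By (8) and $|H|\le L\sqrt d$,

$$\|f(X(s))-f(X_0)\|^2=2\int_0^s\langle H,\nabla P_rf\rangle_\pi\,\mathrm dr=2\int_0^s\langle H,P_rH\rangle_\pi\,\mathrm dr+O(ds^2).$$

By (10) and (8),

$$\mathbb E\big\langle f(X(s))-f(X_0),H(X_0)W(s)\big\rangle=\sqrt2\,s\langle H,P_sH\rangle_\pi+O(ds^2).$$

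Also $\|H(X_0)W(s)\|^2=s\|H\|_\pi^2$ and $\langle H,P_rH\rangle_\pi=\|H\|_\pi^2-\omega(r)^2/2$. The terms in $\|H\|_\pi^2$ cancel, leaving

$$\|R(s)\|^2=2s\,\omega(s)^2-\int_0^s\omega(r)^2\,\mathrm dr+O(ds^2)\le C\varepsilon^2.$$

The second claim follows by conditioning on $X_0$. □

We next describe one step of a randomized scheme. Fix $n\ge1$, and write $y=Y_{n-1}$ and $\zeta=\Delta W_{n-1}/\sqrt h$. Condition on $\mathcal F_{n-1}$, $\tau_{n-1}$ and the Brownian bridge on $[t_{n-1},t_n]$. Then $\zeta$ is still standard Gaussian. The vectors $\bar W_{n-1}$ and $J_{n-1}$ are affine in $\zeta$, with slopes $\tau_{n-1}\sqrt h$ and $(\frac12-\tau_{n-1})h^{3/2}$. Therefore

$$Y_n=y+hf(y)+\sqrt{2h}\,\big(\zeta+u(\zeta)\big),\qquad\operatorname{Lip}(u)\le\tfrac32Lh\le\tfrac12.\tag{11}$$

Given $\tau_n$, the vector $J_n$ is centered Gaussian with covariance $h^3(\frac13-\tau_n+\tau_n^2)I\preceq\frac{h^3}3I$, and it is independent of $\mathcal F_n$. The same covariance bound at step $n-1$ gives

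$$\mathbb E\big[|u(\zeta)|^2\mid\mathcal F_{n-1}\big]\le C\big(dh^2+h^3|f(y)|^2\big).$$

**Lemma A.2** (Rough functions along the numerical path). *Let $g$ be a Borel matrix field with $\|g\|_{\rm op}\le\ell$. For either randomized scheme, $n\ge1$ and $\theta\in[0,1]$,*

$$\big\|[g(Y_n+\theta J_n)-g(X_n)]J_n\big\|^2\le Ch^3\|g(X_1)-g(X_0)\|^2+C\ell^2dh^2\big(\|e_{n-1}\|^2+dh^3\big).$$

*Proof.* We use the Hellinger distance, given by $d_{\rm H}(\nu,\nu')^2=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2\le\mathrm{KL}(\nu\|\nu')$. The triangle inequality shows that

$$\|\varphi\|_{L^2(\nu)}\le\|\varphi\|_{L^2(\nu')}+\sup|\varphi|\;d_{\rm H}(\nu,\nu').\tag{12}$$

Condition on $\mathcal F_{n-1}$ and write $x=X_{n-1}$. Let $Q_y$ be the conditional law of $Y_n$, and let $\mathsf N_y=\mathcal N(y+hf(y),2hI)$.

For fixed $u$ as in (11), a change of variables and Gaussian integration by parts give

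$$\mathrm{KL}\big(\zeta+u(\zeta)\,\|\,\zeta\big)=\mathbb E\big[\tfrac12|u|^2+\operatorname{tr}\nabla u-\log\det(I+\nabla u)\big]\le\tfrac12\mathbb E|u|^2+d\operatorname{Lip}(u)^2.$$

The last step applies $|z-\log(1+z)|\le|z|^2$, valid for complex $|z|\le\frac12$, to the eigenvalues of $\nabla u$. By convexity of relative entropy,

$$d_{\rm H}(Q_y,\mathsf N_y)^2\le C\big(dh^2+h^3|f(y)|^2\big).$$

Girsanov's theorem and (7) give

$$d_{\rm H}\big(P_h(x,\cdot),\mathsf N_x\big)^2\le\tfrac14\int_0^h\mathbb E_x|f(X(s))-f(x)|^2\mathrm ds\le C\big(dh^2+h^3|f(x)|^2\big).$$

Two Gaussians with covariance $2hI$ and means $a,b$ have relative entropy $|a-b|^2/(4h)$. Given $\mathcal F_{n-1}$ and $J_n$, the squared Hellinger distance between the laws of $Y_n+\theta J_n$ and $X_n$ is thus at most

$$C\big(h^{-1}|e_{n-1}|^2+h^{-1}|J_n|^2+dh^2+h^3|f(x)|^2\big).$$

Apply (12) to $\varphi(z)=[g(z)-g(x)]J_n$, which is bounded by $2\ell|J_n|$. Square and take expectations, using

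$$\mathbb E|J_n|^2\le dh^3,\qquad\mathbb E|J_n|^4\le d^2h^6,\qquad\|\varphi(X_n)\|^2\le h^3\|g(X_1)-g(X_0)\|^2.$$

Both $\varphi(Y_n+\theta J_n)$ and $\varphi(X_n)$ then obey the claimed bound, and so does their difference. □

*Proof of Proposition 3.2.* We first attach to the stage $\bar Y_n$ an exact counterpart $\bar X_n$. For the randomized schemes, take $\bar X_n=X(t_n+\tau_nh)$.

For RKLMC-2G, consider the martingale $s\mapsto\frac3{2h}\int_0^s(h-r)\,\mathrm dW(t_n+r)$ on $[0,h]$. A deterministic time change turns it into a Brownian motion on $[0,3h/4]$ that is independent of $\mathcal F_n$ and ends at $\bar W_n$. Let $\bar X_n$ be the endpoint of the solution of (1) that starts at $X_n$ and is driven by this Brownian motion.

In both cases,

$$\bar X_n-\bar Y_n=e_n+\tau_nh[f(X_n)-f(Y_n)]+\mathcal E_n,\tag{13}$$

where $\mathcal E_n$ is the integral of $f-f(X_n)$ along the exact path from $X_n$ to $\bar X_n$. By (7), $\|\mathcal E_n\|\le C\sqrt d\,h^{3/2}$.

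Let $R_n(s)$ be the remainder of Lemma A.1 started at $t_n$, and let $\bar R_n=f(\bar X_n)-f(X_n)-\sqrt2H(X_n)\bar W_n$. Subtracting (2) from (1) gives

$$e_{n+1}=e_n+A_n+B_n+\sqrt2K_n,\tag{14}$$

where

$$A_n=\int_0^hR_n(s)\,\mathrm ds-\beta h\bar R_n,\qquad B_n=(1-\beta)h[f(X_n)-f(Y_n)]+\beta h[f(\bar X_n)-f(\bar Y_n)].$$

Here $K_n=H(X_n)J_n-G_n$ for the randomized schemes, and $K_n=0$ for RKLMC-2G. Lemma A.1 and (13) yield

$$\|A_n\|\le Ch\varepsilon,\qquad\|B_n\|\le Ch\|e_n\|+C\sqrt d\,h^{5/2}.\tag{15}$$

**• Part I: RKLMC-2G.** In this case

$$\mathbb E[A_n\mid\mathcal F_n]=h\,\big(q(-h\mathcal L)f\big)(X_n),\qquad q(z)=\frac{1-e^{-z}}z-\frac13-\frac23e^{-3z/4}.$$

The function $q$ is bounded on $[0,\infty)$ and $q(0)=q'(0)=0$, so $|q(z)|\le C(1-e^{-z})^2$.

We sum these means with a Poisson corrector. The device goes back to Kipnis & Varadhan (1986), and Chen et al. (2026) use it for Heun's method. Altmeyer & Chorowski (2018) give related spectral estimates for quadrature. Let $v=\tilde q(-h\mathcal L)f$, where $\tilde q(z)=q(z)/(1-e^{-z})$ and $\tilde q(0)=0$. Then $\|v\|_\pi\le C\|f-P_hf\|_\pi\le C\varepsilon$, and

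$$\sum_{i<n}\mathbb E[A_i\mid\mathcal F_i]=h\Big(v(X_0)-v(X_n)+\sum_{i<n}\big[v(X_{i+1})-P_hv(X_i)\big]\Big).\tag{16}$$

The last sum is a martingale, and so is the sum of the centered $A_i$. Hence

$$\Big\|\sum_{i<n}A_i\Big\|\le C\sqrt h\,\varepsilon.\tag{17}$$

Now (14), (15) and Gronwall's inequality give $\|e_n\|\le C\sqrt h\,\varepsilon$, which is (4).

**• Part II: RT-LMC and RRK-LMC.** Averaging over $\tau_n$ shows that $A_n$ is a martingale difference, so (17) holds. It remains to sum the $K_n$.

For RT-LMC, $\mathbb E[K_n\mid\mathcal F_n]=0$. For RRK-LMC and $n\ge1$, condition as in (11) and also on $\tau_n$. Write $J_n=\sqrt{2h}\,\sigma\zeta'$, where $0<\sigma\le h$ and $\zeta'$ is standard Gaussian and independent of $\zeta$. Let $Y_n'$ be given by (11) with $\sqrt{1-\sigma^2}\,\zeta+\sigma\zeta'$ in place of $\zeta$. Then $Y_n'$ has the same conditional law as $Y_n$, and the Lipschitz bound on $u$ gives

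$$|Y_n'-Y_n-J_n|\le Ch^{5/2}(|\zeta|+|\zeta'|).\tag{18}$$

It follows that

$$\mathbb E[K_n\mid\mathcal F_{n-1}]=\mathbb E\big[f(Y_n')-f(Y_n+J_n)\mid\mathcal F_{n-1}\big]\tag{19}$$

has norm at most $C\sqrt d\,h^{5/2}$.

The variables $K_i-\mathbb E[K_i\mid\mathcal F_{i-1}]$ with indices of the same parity are orthogonal. So for both schemes,

$$\Big\|\sum_{i<n}K_i\Big\|\le\|K_0\|+\sum_{1\le i<n}\big\|\mathbb E[K_i\mid\mathcal F_{i-1}]\big\|+\Big(2\sum_{1\le i<n}\|K_i\|^2\Big)^{1/2}.\tag{20}$$

Since $|K_i|\le2L|J_i|$, the first two terms are at most $C\sqrt d\,h^{3/2}$ and the third is at most $C\sqrt d\,h$. Gronwall's inequality gives $\operatorname{err}(h)\le C\sqrt d\,h$.

Now assume $dh\le1$. For RRK-LMC, $G_i=\int_0^1H(Y_i+\theta J_i)J_i\,\mathrm d\theta$ almost surely, because $Y_i+\theta J_i$ has a density for $\theta>0$. Lemma A.2 with $g=H$ therefore gives, for both schemes and $i\ge1$,

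$$\|K_i\|^2\le Ch^2\varepsilon^2+Ch\|e_{i-1}\|^2.$$

Combining this with (14), (15), (17) and (20), we obtain $\|e_n\|^2\le Ch\varepsilon^2+Ch\sum_{i<n}\|e_i\|^2$. Gronwall's inequality proves (4). □

## B PROOF OF THE LOWER ERROR BOUNDS

*Proof of Propositions 3.3 and 3.5.* In Parts I–III the initial law is arbitrary. Put $m=4k$, $\delta=h/m$, $M=mN$ and $Z_j=X(j\delta)$. On $[0,\delta]$, define

$$\Psi(s)=\sqrt{5\delta}\;\frac s\delta\Big(1-\frac s\delta\Big)\Big(1-\frac{2s}\delta\Big),\qquad\psi=\Psi'.$$

Then

$$\int\psi^2=1,\qquad\Psi(0)=\Psi(\delta)=0,\qquad\int\Psi=0,\qquad\int\Psi^2=\frac{\delta^2}{42}.$$

For $0\le j<M$, decompose the Brownian motion on the $j$th interval as

$$W(j\delta+s)-W(j\delta)=\eta_j(s)+\Psi(s)\xi_j,\qquad\xi_j=\int_0^\delta\psi(r)\,\mathrm dW(j\delta+r).$$

The standard Gaussian vectors $\xi_j$ and the processes $\eta_j$ are all independent.

Let $x_s$ solve $x_s=x+\int_0^sf(x_r)\,\mathrm dr+\sqrt2(\eta(s)+\Psi(s)z)$, and set

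$$F(x,\eta,z)=\int_0^\delta f(x_s)\,\mathrm ds.$$

Then $Z_{j+1}=Z_j+F(Z_j,\eta_j,\xi_j)+\sqrt2\eta_j(\delta)$. Split $F=\bar F(x,\eta)+F^\circ(x,\eta,z)$, where $\bar F$ is the standard Gaussian average of $F$ in $z$. Both parts are $C\delta$-Lipschitz in $x$. Finally, define

$$\rho=\max_j\|F^\circ(Z_j,\eta_j,\xi_j)\|,\qquad a(x)=\mathbb E\big[F(x,\eta_0,\xi_0)\otimes(\xi_0\otimes\xi_0-I)\big].$$

**• Part I: One interval.** By Gronwall's inequality, $z\mapsto x_s-\sqrt2\Psi(s)z$ is $C\delta^{3/2}$-Lipschitz. At $(\eta,z)=(\eta_0,\xi_0)$ and for $s>0$, the point $x_s$ has a density, so the chain rule applies almost surely. Hence

$$\nabla_zF=\sqrt2\int_0^\delta\Psi(s)H(x_s)\,\mathrm ds+\mathsf R,\qquad|\mathsf R|\le C\sqrt d\,\delta^{5/2}.\tag{21}$$

The Gaussian Poincaré inequality bounds $\|F^\circ\|$ by $\|\nabla_zF\|$. Since $\int\Psi=0$, we may replace $H(x_s)$ by $H(x_s)-H(x)$ in (21). We conclude that

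$$\rho\le C\sqrt d\,\delta^{3/2}\ \text{ always},\qquad\rho\le C\delta^{3/2}\big(\omega(\delta)+\sqrt d\,\delta\big)\ \text{ if }X_0\sim\pi.\tag{22}$$

Gaussian integration by parts gives $a(x)=\mathbb E[\nabla_zF\otimes\xi_0]$. Bessel's inequality, applied entrywise, gives $|\mathbb E[\mathsf R\otimes\xi_0]|\le\|\mathsf R\|$. By (8) and (9),

$$|P_r\nabla P_{s-r}H-\nabla P_sH|\le C\delta\sqrt{d/(s-r)},\qquad0<r<s\le\delta.$$

Since $|\psi|\le C\delta^{-1/2}$, formula (10) yields

$$\big|\mathbb E[H(x_s)\otimes\xi_0]-\sqrt2\,\Psi(s)\nabla P_sH(x)\big|\le C\sqrt d\,\delta.$$

Inserting this into (21), we obtain for every $x$

$$\Big|a(x)-\frac{\delta^2}{21}\nabla H_\delta(x)\Big|\le C\sqrt d\,\delta^{5/2},\qquad H_\delta:=\frac{42}{\delta^2}\int_0^\delta\Psi(s)^2P_sH\,\mathrm ds.\tag{23}$$

Note that $H_\delta$ is an average of $P_sH$ over $s\le\delta$, with nonnegative weights.

**• Part II: Reduction to a conditionally independent sum.** We resample part of the noise, in the spirit of Müller-Gronbach & Yaroslavtseva (2020) and Ellinger et al. (2025). Let $(\tilde\xi_j)$ be an independent copy of $(\xi_j)$, and let $\tilde Z_j$ be the solution from $X_0$ driven by $(\eta_j,\tilde\xi_j)$.

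The increment of $D_j=Z_j-\tilde Z_j$ consists of a term bounded by $C\delta|D_j|$ and two martingale differences, each of norm at most $\rho$. Gronwall's inequality and $\delta\sqrt M\le\sqrt T$ give

$$\|D_j\|\le C\sqrt M\rho,\qquad\|D_{j+1}-D_j\|\le C\rho.\tag{24}$$

Let $\mathcal A$ be generated by $\vartheta$, $X_0$, $(\eta_j)$ and $(\tilde\xi_j)$. It is independent of $\xi=(\xi_j)_{j<M}$. Each observation $\int\phi_i\,\mathrm dW$ is an $\mathcal A$-measurable vector plus $\sum_jc_{ij}\xi_j$, with scalars $c_{ij}$ that depend only on $\vartheta$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the span of the rows of $(c_{ij})$. Its rank is at most $kN$, and we let it act on $\xi$ as $\Pi\otimes I_d$. All outputs $Y_n$ are measurable with respect to $\mathcal G=\mathcal A\vee\sigma(\Pi\xi)$.

For $n=\lfloor j/m\rfloor$, put $\hat Z_j=Y_n+\tilde Z_j-\tilde Z_{mn}$. This variable is $\mathcal G$-measurable, and by (24)

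$$\|Z_j-\hat Z_j\|=\|X_n-Y_n+D_j-D_{mn}\|\le\operatorname{err}(h)+Cm\rho.$$

Define

$$\Sigma=\sum_jF^\circ(\tilde Z_j,\eta_j,\xi_j),\qquad\hat\Sigma=Y_N-X_0-\sqrt2W(T)-\sum_j\bar F(\hat Z_j,\eta_j).$$

Since $W(T)=\sum_j\eta_j(\delta)$, the variable $\hat\Sigma$ is $\mathcal G$-measurable. Summing the recursion for $Z_j$ shows that

$$\Sigma-\hat\Sigma=(X_N-Y_N)+\sum_j\big[\bar F(\hat Z_j,\eta_j)-\bar F(Z_j,\eta_j)\big]+\sum_j\big[F^\circ(\tilde Z_j,\eta_j,\xi_j)-F^\circ(Z_j,\eta_j,\xi_j)\big].$$

The first sum has norm at most $C(\operatorname{err}(h)+m\rho)$. The second is a martingale, of norm at most $C\sqrt M\,\delta\max_j\|D_j\|\le C\rho$. Therefore

$$\big\|\Sigma-\mathbb E[\Sigma\mid\mathcal G]\big\|\le\|\Sigma-\hat\Sigma\|\le C\big(\operatorname{err}(h)+m\rho\big).\tag{25}$$

**• Part III: The quadratic part.** Condition on $\mathcal A$. The component of $\Sigma$ in the second Wiener chaos of $\xi$ is

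$$\frac12\sum_ja_j[\xi_j\otimes\xi_j-I],\qquad a_j=\mathbb E\big[F(\tilde Z_j,\eta_j,\xi_j)\otimes(\xi_j\otimes\xi_j-I)\mid\mathcal A\big].$$

Each of its $d$ coordinates has the form $\frac12(\xi^\top\mathsf K\xi-\operatorname{tr}\mathsf K)$, with $\mathsf K$ symmetric and block diagonal. For any symmetric $\mathsf K$, such a form has variance $\frac12|\mathsf K|^2$.

Conditional expectation given $\Pi\xi$ preserves each chaos and replaces $\mathsf K$ by $\Pi\mathsf K\Pi$ (Janson, 1997, Chapter 4). If $\mathsf K_j$ denotes the $j$th diagonal block, then

$$|\mathsf K-\Pi\mathsf K\Pi|^2\ge|(I-\Pi)\mathsf K|^2=\operatorname{tr}\big((I-\Pi)\mathsf K^2\big)=\sum_j(1-\Pi_{jj})|\mathsf K_j|^2.$$

The matrix $\Pi$ is independent of the $a_j$. Moreover, $\mathbb E[a_j\mid\tilde Z_j]=a(\tilde Z_j)$, and $\tilde Z_j$ has the law of $Z_j$. Orthogonality of the chaoses and Jensen's inequality now give

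$$\big\|\Sigma-\mathbb E[\Sigma\mid\mathcal G]\big\|^2\ge\frac12\sum_j(1-\mathbb E\Pi_{jj})\|a(Z_j)\|^2\ge\frac M8\min_{M/2\le j<M}\|a(Z_j)\|^2.$$

The last step uses $0\le\Pi_{jj}\le1$ and $\sum_j\Pi_{jj}\le kN=M/4$. Combining this with (23), (25) and $M=T/\delta$, we arrive at

$$\delta^{3/2}\min_{M/2\le j<M}\|\nabla H_\delta(Z_j)\|\le C\big(\operatorname{err}(h)+m\rho+\sqrt d\,\delta^2\big).\tag{26}$$

**• Part IV: Conclusion.** Suppose that $X_0\sim\pi$. Then the minimum in (26) equals $\|\nabla H_\delta\|_\pi$. The spectral multiplier that defines $H_\delta$ is at least $e^{-h\lambda}$, so $\|\nabla H_\delta\|_\pi\ge\Lambda(h)$. By (22),

$$m\rho+\sqrt d\,\delta^2\le Ch^{3/2}\big(\omega(h)+\sqrt{dh}\big).$$

Since $\delta=h/(4k)$, this proves (5).

Now let the initial law be arbitrary, and suppose that $\operatorname{err}(h)=O(h^{3/2})$. By (22) and (26), the minimum in (26) stays bounded as $h\to0$. On any ball $B$, the density of $X(t)$ is bounded below uniformly in $t\in[T/2,T]$, because the transition density is continuous and positive. Hence $\nabla H_\delta$ is bounded in $L^2(B)$. As $H_\delta\to H$ in $L^2(\pi)$, weak compactness gives $\nabla H\in L^2(B)$. □

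## C PROOF OF THE LIMITING ERROR FORMULAS

*Proof of Theorem 3.6.* For random variables, the symbols $O$ and $o$ now refer to the norm $\|\cdot\|$. They are uniform in $n$ and may depend on $U$ and $d$.

Proposition 3.2 gives $e_n=O(h^{3/2})$. Lemma A.1 gives $\|f-P_hf\|_\pi=O(h)$, so $f$ lies in the domain of $\mathcal L$ by the spectral theorem. We refine each term of (14).

**• Part I: The term $A_n$.** Every $g\in W^{1,2}(\pi)$ satisfies

$$g(X(r))-g(X_0)=\sqrt2\,\nabla g(X_0)W(r)+o(\sqrt r).$$

This is clear for $g\in C_c^\infty$. It extends by density, because the increment and the linear term both have norm at most $\sqrt{2r}\|\nabla g\|_\pi$. Apply it to $H$ in the Itô formula

$$R(s)=\int_0^s\mathcal Lf(X(r))\,\mathrm dr+\sqrt2\int_0^s[H(X(r))-H(X_0)]\,\mathrm dW(r).$$

Since the tensor $\nabla H$ is symmetric,

$$R(s)=s\,\mathcal Lf(X_0)+\nabla H(X_0)\big[W(s)^{\otimes2}-sI\big]+o(s).$$

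Let $w_n(s)=h^{-1/2}(W(t_n+sh)-W(t_n))$ and $\bar w_n=h^{-1/2}\bar W_n$. Then $A_n=h^2\alpha_n+o(h^2)$, where

$$\alpha_n=\big(\tfrac12-\beta\tau_n\big)\mathcal Lf(X_n)+\nabla H(X_n)\Big[\int_0^1\big(w_n(s)^{\otimes2}-sI\big)\mathrm ds-\beta\big(\bar w_n^{\otimes2}-\tau_nI\big)\Big].$$

The $\alpha_n$ are martingale differences. We claim that

$$\sum_{i<n}(A_i-h^2\alpha_i)=o(h^{3/2}).\tag{27}$$

By orthogonality, only the conditional means (16) of RKLMC-2G need attention. Dominated convergence in the spectral theorem shows that $v/h$ converges in $L^2(\pi)$. Hence $v(X_{i+1})-P_hv(X_i)=o(h)$, and (16) is $o(h^{3/2})$, as required.

Write $\Gamma(X_n)=\mathbb E[\alpha_n\alpha_n^\top\mid\mathcal F_n]$. If centered jointly Gaussian vectors $\xi,\xi'$ have cross-covariance $\kappa I$, then by Wick's formula $\nabla H[\xi^{\otimes2}]$ and $\nabla H[\xi'^{\otimes2}]$ have cross-covariance $2\kappa^2\nabla H\nabla H^\top$. The coefficient of $\nabla H\nabla H^\top$ in $\Gamma$ is therefore

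$$2\Big(\int_0^1s^2\,\mathrm ds-\int_0^1\!\!\int_0^1(s\wedge t)^2\,\mathrm ds\,\mathrm dt\Big)=2\Big(\frac13-\frac16\Big)=\frac13$$

for the randomized schemes. For RKLMC-2G it is

$$2\Big(\frac16-\frac43\int_0^1\frac94\Big(s-\frac{s^2}2\Big)^2\mathrm ds+\frac49\cdot\frac9{16}\Big)=2\Big(\frac16-\frac25+\frac14\Big)=\frac1{30}.$$

The two summands of $\alpha_n$ are conditionally uncorrelated, and the first vanishes for RKLMC-2G. In the two cases, respectively,

$$\Gamma=\tfrac13\nabla H\nabla H^\top+\tfrac1{12}\mathcal Lf(\mathcal Lf)^\top\qquad\text{and}\qquad\Gamma=\tfrac1{30}\nabla H\nabla H^\top.\tag{28}$$

**• Part II: The terms $K_n$ and $B_n$.** Call a family of random matrices *negligible* if it is bounded and tends to zero in probability, uniformly in $n$. Since $H$ is continuous and $X_n\sim\pi$, the average of $H$ over a segment shrinking to $X_n$ differs from $H(X_n)$ by a negligible matrix.

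We show that each term of (20) is $o(h^{3/2})$.

- For $K_0$, this follows from the continuity of $H$.
- In (19), write $f(Y_n')-f(Y_n+J_n)=(H(X_{n-1})+\mathsf D)(Y_n'-Y_n-J_n)$, with $\mathsf D$ negligible. The last factor has mean zero given $\mathcal F_{n-1}$ and obeys (18). So (19) is $o(h^{5/2})$.
- Given $\kappa>0$, split $H=g_1+g_2$ with $g_1\in C_c^\infty$ and $\|\nabla g_2\|_\pi\le\kappa$. For $n\ge1$, the part $g_1$ contributes $O(h^3)$ to $K_n$. By Lemma A.2, the part $g_2$ contributes at most $C\kappa h^2+O(h^{5/2})$. As $\kappa$ is arbitrary, $K_n=o(h^2)$.

Next, (13) gives

$$B_n=hH(X_n)e_n+h\mathsf D_ne_n+\beta hH(X_n)\mathcal E_n+h\mathsf D_n'\mathcal E_n,$$

with $\mathsf D_n$ and $\mathsf D_n'$ negligible. We have $\mathcal E_n=O(h^{3/2})$, and Lemma A.1 gives $\mathbb E[\mathcal E_n\mid\mathcal F_n]=O(h^2)$. So the third terms sum to $O(h^2)$. By (7), the variables $h^{-3}|\mathcal E_n|^2$ are uniformly integrable, so the fourth terms sum to $o(h^{3/2})$. With (27), equation (14) becomes

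$$e_n=h\sum_{i<n}\big(H(X_i)+\mathsf D_i\big)e_i+h^2\sum_{i<n}\alpha_i+o(h^{3/2}).\tag{29}$$

**• Part III: Passage to the limit.** Put

$$\Phi_n=(I+hH(X_{n-1}))\cdots(I+hH(X_0)),\qquad\mathcal M_n=\sqrt h\sum_{i<n}\Phi_{i+1}^{-1}\alpha_i.$$

The matrices $\Phi_n^{\pm1}$ are uniformly bounded, and $\max_n|\Phi_n-\Phi(t_n)|\to0$ almost surely. Since $\Phi_{i+1}$ is $\mathcal F_i$-measurable, $\mathcal M$ is a martingale.

Truncating the coefficients $\mathcal Lf$ and $\nabla H$ at a high level changes $\mathcal M_n$ arbitrarily little in $L^2$, uniformly in $n$ and $h$. By Burkholder's inequality, the truncated martingale is bounded in $L^4$. Hence the variables $|\mathcal M_n|^2$ are uniformly integrable.

The sequence $\bar e_n=h^{3/2}\Phi_n\mathcal M_n$ solves (29) without the $\mathsf D_i$ and the remainder. Uniform integrability gives $\mathsf D_n\bar e_n=o(h^{3/2})$, so Gronwall's inequality yields $e_n-\bar e_n=o(h^{3/2})$. With $\Theta=\Phi(T)^\top\Phi(T)$, we obtain

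$$h^{-3}\mathbb E|e_N|^2=\mathbb E\operatorname{tr}\big(\Theta\,\mathcal M_N\mathcal M_N^\top\big)+o(1).\tag{30}$$

Since $\Gamma\in L^1(\pi)$, the stationary process $\Gamma(X(t))$ is continuous in $L^1$. Thus

$$\langle\mathcal M\rangle_N:=h\sum_{i<N}\Phi_{i+1}^{-1}\Gamma(X_i)\Phi_{i+1}^{-\top}\longrightarrow\int_0^T\Phi(t)^{-1}\Gamma(X(t))\Phi(t)^{-\top}\mathrm dt\quad\text{in }L^1.\tag{31}$$

It remains to show that $\mathbb E\operatorname{tr}(\Theta\mathcal V_N)\to0$ for the martingale $\mathcal V_n=\mathcal M_n\mathcal M_n^\top-\langle\mathcal M\rangle_n$. By truncation, we may assume that $\mathcal V_N$ is bounded in $L^2$.

The increment $\mathcal V_{n+1}-\mathcal V_n$ is unchanged when the Brownian increments on $[t_n,t_{n+1}]$ change sign, because $\alpha_n$ is. Each entry of $\mathcal V_N$ is therefore orthogonal to all square-integrable variables of the form

$$z(X_0)+\sum_nz_n\cdot\Delta W_n,\qquad z_n\ \text{being }\mathcal F_n\text{-measurable}.$$

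By the Itô representation theorem, each entry of $\Theta$ is an $L^2$ limit of such variables as $h\to0$. This proves the remaining claim. From (30) and (31),

$$\lim_{h\to0}h^{-3}\mathbb E|e_N|^2=\int_0^T\mathbb E\operatorname{tr}\big[\Phi(T)\Phi(t)^{-1}\Gamma(X(t))\Phi(t)^{-\top}\Phi(T)^\top\big]\mathrm dt.$$

Substituting (28) completes the proof. □
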